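# Counting Indistinguishable Subsets: A Chain Characterization of Multicalibrated Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Alur et al. (2024) incorporate expert judgment into predictions by splitting the input space into subsets on which no predictor in a class $\mathcal F$ has covariance above $\alpha$ with the outcome. We ask how many subsets this takes. The standard bound is $O(1/\alpha)$. We show that, for every $\mathcal F$, the worst-case number is within a universal constant factor of a combinatorial parameter, the *chain number* of $\mathcal F$.

For a single risk score the answer is $\Theta(\alpha^{-1/2})$. In particular, every distribution on the unit square is a mixture of $K$ distributions, each with covariance at most $1/(4K^2)$ in absolute value. For Lipschitz predictors on $[0,1]^d$ the answer is $\Theta(\alpha^{-d/(d+1)})$. For $d$ risk scores the exponent is always below $1$, but it exceeds $1/2$ already at $d=2$ and tends to $1$ as $d$ grows.

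For finite classes, a polynomial-time algorithm attains these sizes from samples, up to a logarithmic factor. Our partitions may assign inputs at random. For the classes above, randomization is unnecessary when the input distribution has no atoms. On discrete inputs it can give a nearly quadratic saving.

## 1 Introduction

How can one tell whether a physician knows something that an algorithm does not? Alur et al. (2024) propose grouping patients into subsets within which no feasible predictor is correlated with the outcome, and evaluating the physician inside each subset. The method is useful only if the subsets are few. With $K$ subsets, the analyst fits $K$ regressions, corrects for $K$ tests, and chooses among $3^K$ policies that admit, discharge or defer. Their emergency room study becomes tractable because 669 groups of identical patients are replaced by 7 subsets. This leads to the question studied here:

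> *How many indistinguishable subsets does a given class of predictors require?*

### 1.1 Case study: a single risk score

Suppose the only feasible predictor is a fixed score $f(X)\in[0,1]$, and let $p(X)=\mathbb E[Y\mid X]$ be the true risk. We want $K$ subsets, each with small covariance between $f(X)$ and $Y$.

**Binning.** We could cut the range of $f$ into $K$ equal bins, do the same for $p$, or use a $\sqrt K\times\sqrt K$ grid. Covariance on a rectangle is at most a quarter of its area, so all three methods guarantee $1/(4K)$. To guarantee covariance $10^{-3}$ this way takes at least 250 subsets.

**Cancellation.** A subset can also have small covariance because positive and negative associations cancel. We show that $K$ subsets can always achieve $1/(4K^2)$, with no assumption on the joint law of the score and the risk. Covariance $10^{-3}$ therefore takes at most 16 subsets.

The bound $1/(4K^2)$ is sharp up to a factor of three. Let $f(X)=p(X)$ be uniform on $[0,1]$. Some subset has mass at least $1/K$. Within it the score has density at most $K$, and hence variance at least $1/(12K^2)$.

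In this example the score and the risk increase together, so nothing can cancel. Our main theorem says that ordered configurations of this kind are the only obstruction, for every model class.

### 1.2 Contributions

Section 3 defines these configurations, which we call *chains*. In Section 4 we prove that a distribution with no chain on $K+1$ points admits a multicalibrated partition with $K$ subsets. Conversely, every chain carries a distribution that needs proportionally many subsets. We also give a learning algorithm and examine the role of randomization. Section 5 derives the following worst-case rates.

| Model class | Number of subsets |
|---|---|
| One risk score | $\Theta(\alpha^{-1/2})$ |
| Lipschitz functions on $[0,1]^d$ | $\Theta(\alpha^{-d/(d+1)})$ |
| Regression trees on a continuous feature | $\Theta(\alpha^{-1})$ |
| Two risk scores | $\Omega(\alpha^{-0.504})$ and $O(\alpha^{-0.6})$ |
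| $d\ge2$ risk scores, or linear models on $d$ features | $\Omega(\alpha^{-1+O(d^{-1/3}\log d)})$ and $O(\alpha^{-(d+1)/(d+3)})$ |

## 2 Related work

**The size of multicalibrated partitions.** Multicalibration is due to Hébert-Johnson et al. (2018), and its formulation through partitions and covariance to Gopalan et al. (2022). The usual existence theorem gives $O(1/\alpha)$ parts for any class (see Casacuberta et al., 2024, Theorem 1.2). Alur et al. (2024, Corollaries E.2 and E.3) use level sets and nets, which give $O(\alpha^{-d})$ subsets for $d$ scores or for Lipschitz predictors in dimension $d$. We know of no earlier distribution-free $o(1/\alpha)$ bound, even for one continuous score.

**Lower bounds from thresholds.** Collina et al. (2026) determine the sample complexity of multicalibration. Their hard instance has about $1/\alpha$ points and a monotone regression function. Polylogarithmically many groups approximate all thresholds on it and so prevent coarsening. This is the closest precursor of our lower bounds. Their class grows as $\alpha\to0$, whereas we treat each fixed class and prove a matching upper bound. Threshold representations also appear in the online guarantees of Huang et al. (2026). Noarov and Roth (2026) show that randomization is not needed for optimal sample complexity. We show that it can be needed for optimal size.

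**Decompositions and regularity.** Eldan (2018) and Jain et al. (2022) decompose high-dimensional distributions so that conditional covariances are small on average. We require a bound in every component. Chains are a weighted variant of the half-graphs whose absence yields the stable regularity lemma of Malliaris and Shelah (2014).

**Techniques.** Our upper bound combines convex duality with the fixed-point argument of Knaster, Kuratowski and Mazurkiewicz (1929), applied to divisions of an interval as in cake cutting. The learning algorithm uses the potential argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). The lower bound for many scores starts from a standard low-rank approximation of the greater-than matrix (Alon et al., 2013). We iterate it using translations and dilations of the Heisenberg group. This step, and the looping construction for two scores, were suggested by the vertical curves of unexpectedly large dimension found by Antonelli and Young (2024).

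## 3 Methodology and preliminaries

**Notation.** Let $X\in\mathcal X$ and $Y\in[0,1]$, and fix a version $p:\mathcal X\to[0,1]$ of $\mathbb E[Y\mid X]$. Let $\mathcal F$ be a nonempty class of measurable functions $\mathcal X\to[0,1]$. Define the set of finite combinations
$$\mathcal G=\Big\{t+\sum_i\lambda_if_i:\ t\in\mathbb R,\ f_i\in\mathcal F,\ \sum_i|\lambda_i|\le1\Big\}.$$
Any bound on absolute covariance that holds throughout $\mathcal F$ also holds throughout $\mathcal G$.

**Partitions.** A *partition with $K$ subsets* is a list of measurable functions $w_1,\dots,w_K\ge0$ that sum to one. Input $x$ is placed in subset $j$ with probability $w_j(x)$, using independent randomness. The partition is *deterministic* if each $w_j$ is an indicator. We write $P_j=\mathbb E[w_j(X)]$, and use $\mathbb E_j$ and $\mathrm{Cov}_j$ for conditioning on subset $j$.

**Definition 3.1.** A partition is *$\alpha$-multicalibrated* if $|\mathrm{Cov}_j(f(X),Y)|\le\alpha$ whenever $f\in\mathcal F$ and $P_j>0$. Let $K(\mathcal F,\alpha)$ be the least $K$ such that every law of $(X,Y)$ admits such a partition with $K$ subsets.

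This is the notion used by Alur et al. (2024), applied after appending an independent uniform feature to $X$. Their guarantees for using and testing an expert therefore apply unchanged.

**Chains.** The obstruction to a small partition is a sequence of inputs of increasing risk that the class can cut at every position.

**Definition 3.2.** For $\alpha\ge0$, an *$\alpha$-chain of size $n+1$* consists of inputs $x_0,\dots,x_n$, numbers
$$0\le p_0<b_1<p_1<\dots<b_n<p_n\le1,$$
and functions $g_1,\dots,g_n\in\mathcal G$ such that
$$g_j(x_k)\,(p_k-b_j)>\alpha\qquad\text{for all }1\le j\le n,\ 0\le k\le n.\tag{1}$$
It is a chain *of the distribution* if $p_k=p(x_k)$ for all $k$. For $\alpha>0$, the *chain number* $N(\mathcal F,\alpha)$ is the largest size of an $\alpha$-chain. A single input is a chain of size one.

Thus $g_j$ is negative before position $j$ and positive from position $j$ onward. The margin required is largest near the cut. We write $\Delta_j=p_j-p_{j-1}$.

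**Lemma 3.3.**

(a) In an $\alpha$-chain, $g_j(x_j)-g_j(x_{j-1})>4\alpha/\Delta_j$. Also $g_j(x_j)-g_j(x_k)>\alpha/\Delta_j$ for all $k<j$.

(b) $N(\mathcal F,\alpha)\le\lceil1/(4\alpha)\rceil$.

(c) $N(\mathcal F,\alpha)\le m\,N(\mathcal F,m\alpha)$ for every positive integer $m$.

(d) Suppose $g_1,\dots,g_n\in\mathcal G$ satisfy $g_j(x_k)\ge\gamma$ for $k\ge j$ and $g_j(x_k)\le-\gamma$ for $k<j$. Then $N(\mathcal F,\alpha)\ge n+1$ for all $0<\alpha<\gamma/(2n)$.

The proof is in Appendix G.

## 4 Technical results

Our first result concerns a single distribution and allows $\alpha=0$. Proofs for this section are in Appendices A–D.

**Theorem 4.1.** *Let $\alpha\ge0$ and $K\ge1$, and let $\mathcal X_0\subseteq\mathcal X$ have probability one. If the distribution has no $\alpha$-chain of size $K+1$ with inputs in $\mathcal X_0$, then it admits an $\alpha$-multicalibrated partition with $K$ subsets.*

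The idea of the proof is as follows. Once we prescribe the mean outcomes $b_1\le\dots\le b_K$ of the subsets, multicalibration is a linear feasibility problem. If it is infeasible, duality supplies functions $g_j$ and inputs that satisfy (1). The risks of these inputs might all lie in a single gap between the $b_j$. A fixed-point argument moves the $b_j$ until every gap contains one, and this produces a chain.

The converse holds in the worst case over distributions.

**Theorem 4.2.** *For every $\mathcal F$ and every $\alpha>0$,*
$$\frac{N(\mathcal F,\alpha)}{128}\ \le\ K(\mathcal F,\alpha)\ \le\ N(\mathcal F,\alpha).$$
*Moreover, there is a finitely supported law with binary $Y$ under which every partition with at most $N(\mathcal F,\alpha)/128$ subsets satisfies*
$$\sum_jP_j\,\sup_{f\in\mathcal F}|\mathrm{Cov}_j(f(X),Y)|>\alpha.$$

Both sides use the same $\alpha$, and the constant does not depend on the class. The second statement shows that asking for indistinguishability only on average over the subsets saves at most a constant factor.

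**Learning small partitions.** The proof of Theorem 4.1 uses the true risk $p$, which cannot in general be learned. The following algorithm does not need it.

**Theorem 4.3.** *Let $\mathcal F$ be finite, let $\alpha,\delta\in(0,1)$, and let an integer $L\ge N(\mathcal F,\alpha)$ be given. From $\mathrm{poly}(1/\alpha)\log(2|\mathcal F|/\delta)$ independent samples of $(X,Y)$, one can compute a partition with $O(L\log(2/\alpha))$ subsets that is $\alpha$-multicalibrated with probability at least $1-\delta$. The computation uses $\mathrm{poly}(1/\alpha,|\mathcal F|,\log(1/\delta))$ arithmetic operations and evaluations of predictors.*

The guarantee covers every subset, and no expert predictions are needed at this stage.

**The role of randomization.** Let $\mathrm{Lip}_d$ be the class of functions $[0,1]^d\to[0,1]$ that are 1-Lipschitz in the maximum norm.

**Proposition 4.4.**

*(a) Suppose the law of $X$ has no atoms. If $\mathcal F$ is finite, the partition in Theorem 4.1 can be taken deterministic. If $\mathcal F$ is totally bounded in $L^1$ of this law, there is a deterministic $\alpha$-multicalibrated partition with $2N(\mathcal F,\alpha)$ subsets.*

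*(b) For all small $\alpha$, there is a finitely supported law under which every deterministic $\alpha$-multicalibrated partition for $\mathrm{Lip}_1$ has $\Omega\big(1/(\alpha\log(1/\alpha))\big)$ subsets.*

With randomization, $O(\alpha^{-1/2})$ subsets suffice for the law in (b), as we show next.

## 5 Examples

By Theorem 4.2, it is enough to bound the size of a chain. Proofs for this section are in Appendices E and F. Multiplicative constants may depend on $d$.

### 5.1 One score, Lipschitz predictors and trees

**Corollary 5.1.**

*(a) For any score $f$, we have $K(\{f\},\alpha)\le N(\{f\},\alpha)\le\lceil1/(2\sqrt\alpha)\rceil$. The last inequality is an equality if $f$ maps onto $[0,1]$.*

*(b) If the support of $(f(X),p(X))$ contains no sequence of $K+1$ points that is strictly monotone in each coordinate, then $K$ subsets suffice for covariance exactly zero.*

*(c) $K(\mathrm{Lip}_d,\alpha)=\Theta(\alpha^{-d/(d+1)})$.*

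*(d) If $\mathcal F$ contains all threshold functions of a real feature that takes infinitely many values, then $K(\mathcal F,\alpha)=\Theta(1/\alpha)$.*

Theorem 4.1 of Alur et al. (2024) compares regression on an expert with each $f\in\mathcal F$, inside each subset, up to an additive error $2\alpha$. For one score and $K$ subsets, part (a) lowers that error from $1/(2K)$ to $1/(2K^2)$.

The number of subsets does not follow the usual measures of model complexity. All Lipschitz transformations of a score cost only a constant factor more than the score itself. Thresholds have VC dimension one, yet they attain the worst possible rate, and so do regression trees of any positive depth.

### 5.2 Several risk scores

Let $\mathcal F_d$ consist of the $d$ coordinate functions on $[0,1]^d$. This class has the largest chain number among classes of $d$ scores, because $x\mapsto(f_1(x),\dots,f_d(x))$ carries chains to chains. The affine functions $[0,1]^d\to[0,1]$ generate the same $\mathcal G$, so the next theorem also covers linear models.

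One might expect each additional score to change only the constant in the square-root law. In fact the exponent changes.

**Theorem 5.2.** *There is an absolute constant $C$ such that the following hold as $\alpha\to0$.*

*(a) $K(\mathcal F_d,\alpha)=O(\alpha^{-(d+1)/(d+3)})$ for every $d\ge1$.*

*(b) $K(\mathcal F_2,\alpha)=\Omega(\alpha^{-0.504})$.*

*(c) $K(\mathcal F_d,\alpha)=\Omega(\alpha^{-1+Cd^{-1/3}\log d})$ for every $d\ge2$.*

With one score, all cuts in a chain face the same way, so their margins add up to at most one. With two scores the cuts can tilt. Tilting them in a repeating loop gains a constant factor in total margin. Repeating the gain at every scale turns it into a power of $1/\alpha$.

## 6 Discussion

The chain number tells an analyst, before any data are collected, how many subsets a model class may require. For finitely many scores and for Lipschitz predictors, the answer is polynomially smaller than the standard bound. For trees on continuous features, the standard bound is optimal.

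Several questions remain. We have not found the exact exponent for any $d\ge2$ in Theorem 5.2. We do not know whether the logarithm in Theorem 4.3 can be removed in polynomial time, or whether the square-root law for one score holds for deterministic partitions of discrete inputs. Finally, Theorem 4.2 is a worst-case statement, and subsets that rely on cancellation may be harder to interpret than bins.

## A Proof of Theorem 4.1

Assume that no partition with $K$ subsets is $\alpha$-multicalibrated. We construct a chain of size $K+1$.

Let $B=\{b:0\le b_1\le\dots\le b_K\le1\}$. Let $\mathcal C$ be the convex cone of pairs $(g,r)$ that can be written with $g=t+\sum_i\lambda_if_i$, $f_i\in\mathcal F$ and $r\ge\sum_i|\lambda_i|$. For $b\in B$ and $c=((g_j,r_j))_{j=1}^K\in\mathcal C^K$, put
$$\phi_j^{b,c}(x)=g_j(x)(p(x)-b_j)-\alpha r_j,\qquad V(b,c)=\mathbb E\big[\min_j\phi_j^{b,c}(X)\big].$$
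The function $V$ is continuous in $b$. It is superadditive and positively homogeneous in $c$.

**Step 1: for each $b$ there is a $c$ with $V(b,c)>0$.** The set $W$ of partitions is closed, bounded and convex in $(L^2)^K$, so it is weakly compact. Define
$$\Lambda_c(w)=\sum_j\mathbb E[w_j\phi_j^{b,c}].$$

Suppose some $w\in W$ had $\Lambda_c(w)\le0$ for all $c$. Take $c$ to be zero outside coordinate $j$. The choices $(\pm1,0)$ give $\mathbb E[w_j(p-b_j)]=0$. The choices $(\pm f,1)$ give $|\mathbb E[w_jf(p-b_j)]|\le\alpha P_j$. Together these make $w$ $\alpha$-multicalibrated, contrary to assumption.

The weakly open sets $\{\Lambda_c>0\}$ therefore cover $W$. Choose a finite subcover, indexed by $c_1,\dots,c_m$. The image of $W$ under $(\Lambda_{c_1},\dots,\Lambda_{c_m})$ is compact, convex and disjoint from the nonpositive orthant. Strict separation gives $a_i\ge0$ such that $\sum_ia_i\Lambda_{c_i}>0$ on $W$.

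Set $c=\sum_ia_ic_i$, and let $w$ assign each $x$ to the first index minimizing $\phi_j^{b,c}(x)$. Then $V(b,c)=\Lambda_c(w)>0$.

**Step 2: a continuous choice.** Since $B$ is compact, there are finitely many $c^1,c^2,\dots$ such that each $b$ has $V(b,c^i)>0$ for some $i$. Write $s_+=\max(s,0)$ and set
$$c(b)=\sum_iV(b,c^i)_+\,c^i,\qquad\psi_b(x)=\Big(\min_j\phi_j^{b,c(b)}(x)\Big)_+.$$
Then
$$\mathbb E\psi_b\ \ge\ V(b,c(b))\ \ge\ \sum_iV(b,c^i)_+^2\ >\ 0.$$
The function $\psi_b(x)$ is uniformly bounded and continuous in $b$. It vanishes whenever $p(x)=b_j$ for some $j$, since then $\phi_j^{b,c(b)}(x)\le0$.

Consider the gaps $I_0=[0,b_1)$, $I_k=(b_k,b_{k+1})$ for $0<k<K$, and $I_K=(b_K,1]$. Define
$$m_k(b)=\frac{\mathbb E\big[\psi_b(X)\,\mathbf 1\{p(X)\in I_k\}\big]}{\mathbb E[\psi_b(X)]}.$$
These numbers sum to one, and $m_k(b)=0$ if $I_k$ has length zero.

Each $m_k$ is continuous. Indeed, for fixed $x$ the indicator is locally constant in $b$ except where $\psi_b(x)=0$. The integrand is therefore continuous in $b$, and dominated convergence applies.

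**Step 3: filling every gap.** Identify $b$ with its vector of gap lengths $\ell=(\ell_0,\dots,\ell_K)$, which ranges over the standard simplex. Put
$$e_k=\Big(\frac1{K+1}-m_k\Big)_+,\qquad s=\sum_ke_k.$$
By Brouwer's theorem, the map $\ell\mapsto(\ell+e)/(1+s)$ has a fixed point. At that point $e=s\ell$.

Suppose $s>0$. If $\ell_k>0$, then $e_k>0$ and so $m_k<1/(K+1)$. If $\ell_k=0$, then $m_k=0$. This contradicts $\sum_km_k=1$. Hence $s=0$, and every $m_k$ is positive.

**Step 4: the chain.** At this $b$, choose for each $k$ an input $x_k\in\mathcal X_0$ with $p(x_k)\in I_k$ and $\psi_b(x_k)>0$. The risks $p(x_k)$ strictly interlace the $b_j$. Writing $c(b)=((g_j,r_j))_j$, we have
$$g_j(x_k)(p(x_k)-b_j)>\alpha r_j\qquad\text{for all }j,k.$$
In particular $g_j(x_0)<0<g_j(x_K)$. So $g_j$ is nonconstant, which forces $r_j>0$. The functions $g_j/r_j$ lie in $\mathcal G$ and satisfy (1). ∎

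## B Proof of Theorem 4.2

The upper bound is Theorem 4.1 with $K=N(\mathcal F,\alpha)$.

For the lower bound, put $\beta=32\alpha$. By Lemma 3.3(c) there is a $\beta$-chain of size $M=n+1\ge N(\mathcal F,\alpha)/32$. It suffices to find a law under which every partition with $K\le M/4$ subsets has average covariance above $\alpha$. We may assume $M\ge4$.

**The distribution.** Call an index $k$ *regular* if
$$|p_i-p_k|\le\frac{4|i-k|}M\qquad\text{for all }i.$$
Fewer than $M/4$ indices violate this for some $i>k$. To see why, take the first such $k$ and a violating $i>k$, mark $k,\dots,i-1$, and repeat from $i$. The resulting intervals $[p_k,p_i]$ have disjoint interiors in $[0,1]$. Each is longer than $4/M$ times the number of indices it marks.

The same argument applies to $i<k$. So the set $R$ of regular indices has $|R|>M/2$.

The $x_k$ are distinct, because the $g_j$ separate them. Let $X$ be uniform on $\{x_k:k\in R\}$, and let $Y$ be Bernoulli with mean $k/M$ at $x_k$.

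**One subset.** Fix a subset $j$ with $P_j>0$. Write $\mathbb E_jY=u/M$, and let $i\in\{0,\dots,n\}$ be an integer nearest to $u$. Choose $g\in\mathcal G$ with $g(x_i)=0$ as follows.

- If $0<i<n$, take the convex combination of $g_i$ and $g_{i+1}$ that vanishes at $x_i$. It exists because $g_i(x_i)>0>g_{i+1}(x_i)$.
- If $i=0$, take $g_1-g_1(x_0)$.
- If $i=n$, take $g_n-g_n(x_n)$.

Let $k\in R$ with $r=|k-i|\ge1$. By regularity, $p_k$ is within $4(r+1)/M$ of whichever of $b_i,b_{i+1}$ exist. By (1), $g(x_k)$ has the sign of $k-i$, and
$$|g(x_k)|\ge\frac{\beta M}{4(r+1)}.$$
The shifts in the two endpoint cases only increase this magnitude. The number $k-u$ has the same sign, and $|k-u|\ge r-\frac12$. Therefore
$$g(x_k)\,\frac{k-u}M\ \ge\ \frac{\beta(r-\frac12)}{4(r+1)}\ \ge\ \frac\beta{16}=2\alpha.$$
Since $\mathrm{Cov}_j(g(X),Y)=\mathbb E_j[g(X)(Y-u/M)]$, we obtain
$$P_j\sup_{f\in\mathcal F}|\mathrm{Cov}_j(f(X),Y)|\ \ge\ 2\alpha\,\mathbb E\big[w_j(X)\mathbf 1\{X\ne x_i\}\big]\ \ge\ 2\alpha\Big(P_j-\frac1{|R|}\Big).$$

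Summing over the subsets gives at least $2\alpha(1-K/|R|)>\alpha$. ∎

## C Proof of Theorem 4.3

Set
$$a=\frac\alpha{14},\qquad K=\min\{14L,\lceil1/(4a)\rceil\},\qquad\tau=\frac{a^6}2.$$
Then $a<1/10$, and Lemma 3.3 gives $N(\mathcal F,a)\le K\le1/a$. Let $\mathcal F^+=\mathcal F\cup\{1\}$, and write $\widehat{\mathbb E}$ for the sample average.

We use one descent step twice. Suppose $u$ and $u^*$ take values in $[0,1]$, $|\varphi|\le2$, and $\widehat{\mathbb E}[\varphi(u-u^*)]>\tau$. Then the update
$$u\leftarrow\mathrm{clip}_{[0,1]}(u-\tau\varphi/4)\tag{2}$$
decreases $\widehat{\mathbb E}(u-u^*)^2$ by at least $\tau^2/2-\tau^2/4=\tau^2/4$. For a fixed $u^*$, there can be at most $T=\lceil4/\tau^2\rceil$ such updates.

**A partition for a surrogate risk.** Fix a known function $h:\mathcal X\to[0,1]$. We maintain the unassigned weight $\rho$, initially $1$.

Suppose $M=\widehat{\mathbb E}\rho>a^4$. Apply Theorem 4.1 to the empirical law reweighted by $\rho$, with outcome $h(X)$. Let $u^*$ be the heaviest subset, and let $b\in\{0,a,2a,\dots\}\cap[0,1]$ be within $a$ of its mean outcome. Then $u=u^*$ satisfies the linear constraints
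$$\widehat{\mathbb E}\big[\rho u\,(\pm f(h-b)-2a)\big]\le0\quad(f\in\mathcal F^+),\qquad\widehat{\mathbb E}[-\rho u]\le-M/K.$$

For each grid value $b$, start from $u=0$. While some constraint is violated by more than $\tau$, apply (2) with $\varphi$ equal to the coefficient of $u$ in that constraint, making at most $T$ updates. At least one run ends with all constraints satisfied within $\tau$.

Take any such run. Create the subset $w=\rho u$ with label $b$, and replace $\rho$ by $\rho-w$. Then
$$\widehat{\mathbb E}w\ \ge\ \frac MK-\tau\ \ge\ \frac M{2K}\ \ge\ \frac\tau a,\qquad\big|\widehat{\mathbb E}[wf(h-b)]\big|\le3a\,\widehat{\mathbb E}w.$$

After $J\le\lceil8K\ln(1/a)\rceil$ subsets, we have $\widehat{\mathbb E}\rho\le a^4$. The heaviest subset has mass at least $1/(2J)\ge a^3$, because $2Ja^3\le16a^2\ln(1/a)+2a^3\le1$. Add the remainder $\rho$ to it. This gives a partition $(w_j)$ with labels $(b_j)$ such that
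$$\widehat{\mathbb E}w_j\ge\tau/a,\qquad\big|\widehat{\mathbb E}[w_jf(h-b_j)]\big|\le4a\,\widehat{\mathbb E}w_j\quad(f\in\mathcal F^+).\tag{3}$$

**Correcting the surrogate.** Start with $h=0$ and build this partition. If $|\widehat{\mathbb E}[w_jf(h-Y)]|>\tau$ for some $j$ and $f\in\mathcal F^+$, update $h$ by (2), using $\varphi=\pm w_jf$ with the sign of the violation. Then rebuild the partition.

Taking $u^*=Y$ shows that this happens at most $T$ times. At termination, (3) gives
$$\big|\widehat{\mathbb E}[w_jf(Y-b_j)]\big|\le5a\,\widehat{\mathbb E}w_j.$$
The number of operations is polynomial, as claimed.

**Generalization.** All the updates define functions on the whole of $\mathcal X$, and their step sizes do not depend on the data. The output is therefore determined by $\mathrm{poly}(1/a)$ choices of predictors, signs, grid values and indices. So it belongs to a family of size $\exp(\mathrm{poly}(1/a)\log(2|\mathcal F|))$ that is fixed before sampling.

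Apply Hoeffding's inequality and a union bound over this family. With the stated sample size and with probability at least $1-\delta$, every $\widehat{\mathbb E}w_j$ and every $\widehat{\mathbb E}[w_jf(Y-b_j)]$ is within $\tau$ of its population value. Since $\tau\le a\,\widehat{\mathbb E}w_j$,
$$|\mathbb E_j[f(Y-b_j)]|\le\frac{6a}{1-a}\le7a\qquad(f\in\mathcal F^+).$$
Finally,
$$|\mathrm{Cov}_j(f,Y)|=\big|\mathbb E_j[f(Y-b_j)]-\mathbb E_j[f]\,\mathbb E_j[Y-b_j]\big|\le14a=\alpha.\qquad∎$$

## D Proof of Proposition 4.4

**(a)** We use the theorem of Dvoretzky, Wald and Wolfowitz (1951). Given an atomless probability measure, finitely many integrable functions $\varphi_i$ and a partition $(w_j)$, there is a deterministic partition $(S_j)$ with $\mathbb E[\mathbf 1_{S_j}\varphi_i]=\mathbb E[w_j\varphi_i]$ for all $i,j$.

For finite $\mathcal F$, apply it to $1$, $p$, and all $f$ and $fp$. This preserves every mass and covariance.

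For totally bounded $\mathcal F$, start with an $(\alpha/2)$-multicalibrated partition with $N(\mathcal F,\alpha/2)\le2N(\mathcal F,\alpha)$ subsets. Let $\pi$ be its least positive mass. Apply the finite case to a finite $(\pi\alpha/2)$-net of $\mathcal F$ in $L^1$. Replacing $f$ by a nearest net element changes each conditional covariance by at most $\alpha/2$.

**(b)** Let $X$ be uniform on $\{i/M:1\le i\le M\}$, and let $p(i/M)$ be the fractional part of $i\sqrt2$. If $q$ is a positive integer and $r$ is the integer nearest to $q\sqrt2$, then
$$|q\sqrt2-r|=\frac{|2q^2-r^2|}{q\sqrt2+r}\ge\frac1{4q}.\tag{4}$$

Consider a subset $S$ with indices $i_1<\dots<i_s$, where $s\ge2$, and mean risk $b$. Put
$$\delta_l=i_{l+1}-i_l,\qquad\sigma_l=\sum_{m\le l}\big(p(i_m/M)-b\big),$$
so that $\sigma_0=\sigma_s=0$. Let $A_l=\delta_l|\sigma_l|$ for $1\le l<s$, and $A_0=A_s=0$.

Choose $f$ with slope $-\mathrm{sign}(\sigma_l)$ between $i_l/M$ and $i_{l+1}/M$ and slope zero elsewhere. After adding a constant, $f\in\mathrm{Lip}_1$. Summation by parts gives
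$$\mathrm{Cov}(f(X),Y\mid X\in S)=\frac1{sM}\sum_lA_l.$$

Call $l\in\{1,\dots,s-1\}$ *low* if $\delta_l$ is at most twice each neighboring gap. For a low index, (4) yields
$$\tfrac14\le\delta_l\,|\sigma_{l+1}-2\sigma_l+\sigma_{l-1}|\le2(A_{l-1}+A_l+A_{l+1}).$$
From an index that is not low, we can move to a neighbor with less than half the gap. Every index is therefore within $\log_2M$ of a low one, and there are at least $(s-1)/(2\log_2M+1)$ low indices. Summing over them gives
$$\mathrm{Cov}(f(X),Y\mid X\in S)\ \ge\ \frac{s-1}{24sM(2\log_2M+1)}\ \ge\ \frac1{48M(2\log_2M+1)}.$$

Choose $M$ of order $1/(\alpha\log(1/\alpha))$ so that this exceeds $\alpha$. Each of the $M$ points then needs its own subset. ∎

## E Proof of Corollary 5.1

**(a) and (b).** In a chain with $n\ge1$, write $g_j=t_j+\lambda_jf$ with $|\lambda_j|\le1$. Since $g_j(x_0)<0<g_j(x_n)$, every $\lambda_j$ has the sign of $f(x_n)-f(x_0)$. Lemma 3.3(a) then shows that the sequence $f(x_k)$ is strictly monotone. With $\alpha=0$, Theorem 4.1 gives (b).

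For $\alpha>0$, the increments $\delta_j=|f(x_j)-f(x_{j-1})|$ sum to at most one and satisfy $\delta_j\Delta_j>4\alpha$. By the Cauchy–Schwarz inequality,
$$2n\sqrt\alpha<\sum_j\sqrt{\delta_j\Delta_j}\le1.$$
Hence $n+1\le\lceil1/(2\sqrt\alpha)\rceil$. For equality, choose $f(x_k)=k/n$ and apply Lemma 3.3(d) with $g_j=f-(j-\frac12)/n$ and $\gamma=1/(2n)$.

**(c)** In any chain with $n\ge1$, more than $n/2$ indices have $\Delta_j\le2/n$. For these indices, Lemma 3.3(a) gives
$$g_j(x_j)-g_j(x_k)>\gamma:=\alpha n/2\qquad\text{for all }k<j.\tag{5}$$
Here $\gamma<1/8$ by Lemma 3.3(b).

For $\mathrm{Lip}_d$, each $g_j$ is 1-Lipschitz, so these inputs are more than $\gamma$ apart. Thus $n/2\le(2/\gamma)^d$, which gives $n\le4\alpha^{-d/(d+1)}$.

Conversely, list the $q^d$ points of $\{1/q,2/q,\dots,1\}^d$ in any order, and put
$$g_j(x)=\min\Big\{\frac1q,\ \mathrm{dist}\big(x,\{x_0,\dots,x_{j-1}\}\big)\Big\}-\frac1{2q}.$$
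Lemma 3.3(d) gives $N(\mathrm{Lip}_d,\alpha)\ge q^d$ whenever $\alpha\le1/(4q^{d+1})$. Apply Theorem 4.2.

**(d)** Choose $n+1$ inputs with increasing feature values. Thresholds minus $\frac12$ satisfy Lemma 3.3(d) with $\gamma=\frac12$. Together with Lemma 3.3(b), this gives $N(\mathcal F,\alpha)=\lceil1/(4\alpha)\rceil$. Apply Theorem 4.2. ∎

## F Proof of Theorem 5.2

By Theorem 4.2 it suffices to bound $N(\mathcal F_d,\alpha)$.

### F.1 The upper bound

Each $g_j$ is affine, with a gradient of Euclidean norm at most one. So for each index $j$ in (5) there is a unit vector $\theta_j$ with $\theta_j\cdot(x_j-x_k)>\gamma$ for all $k<j$. Consider the cap
$$C_j=\{y:\ \|y-x_j\|_2\le1,\ \theta_j\cdot(y-x_j)\ge1-\gamma\}.$$
If $y\in C_j$ and $k<j$, then $\theta_j\cdot(y-x_k)>1$. The caps are therefore disjoint.

They lie in $[-1,2]^d$, and each has volume $\Omega(\gamma^{(d+1)/2})$. Hence $n(\alpha n)^{(d+1)/2}=O(1)$, which proves (a).

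### F.2 Repeating a configuration at every scale

A *flag* is a triple $P=(u_P,v_P,z_P)\in\mathbb R^{d-1}\times\mathbb R^{d-1}\times\mathbb R$. It describes a point $(u_P,z_P)\in\mathbb R^d$ together with an affine function that vanishes there:
$$\Gamma(P,P')=z_{P'}-z_P+v_P\cdot(u_{P'}-u_P).$$
A sequence of flags is *$\gamma$-ordered* if $\Gamma(P,P')\ge\gamma$ and $\Gamma(P',P)\le-\gamma$ whenever $P$ precedes $P'$.

**Lemma F.1.** *Let $P_1,\dots,P_m$ be 1-ordered, with $m\ge2$. Suppose that all their vectors $u$ and $v$ have Euclidean norm at most $R$, and that $|\Gamma(P_i,P_j)|\le H$ for all $i,j$. If $0<\varepsilon\le\frac12$ and*
$$8\varepsilon R^2+\varepsilon^2(H+2)\le1,$$
*then $N(\mathcal F_d,\alpha)=\Omega(\alpha^{-\kappa})$, where $\kappa=\log m/\log(m/\varepsilon^2)$.*

*Proof.* Define
$$T_PQ=\big(u_P+\varepsilon u_Q,\ \ v_P+\varepsilon v_Q,\ \ z_P-\varepsilon\,v_P\cdot u_Q+\varepsilon^2z_Q\big).$$
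Expanding gives
$$\Gamma(T_PQ,T_{P'}Q')=\Gamma(P,P')+\varepsilon\big[(v_P-v_{P'})\cdot u_{Q'}+v_Q\cdot(u_{P'}-u_P)\big]+\varepsilon^2\,\Gamma(Q,Q').\tag{6}$$

Let $\mathcal Q_0$ consist of the zero flag, and let $\mathcal Q_{\ell+1}$ be the concatenation of the blocks $T_{P_1}\mathcal Q_\ell,\dots,T_{P_m}\mathcal Q_\ell$. We claim that $\mathcal Q_\ell$ is $\varepsilon^{2\ell}$-ordered, with $\|u\|_2,\|v\|_2\le2R$ and $|\Gamma|\le H+1$ throughout.

We argue by induction. The norm bound follows from $R+2\varepsilon R\le2R$. Within one block, (6) multiplies $\Gamma$ by $\varepsilon^2$. Between different blocks, (6) differs from $\Gamma(P,P')$ by at most
$$8\varepsilon R^2+\varepsilon^2(H+1)\le1-\varepsilon^2.$$
So the sign is preserved, and the magnitude lies in $[\varepsilon^2,H+1]$. This proves the claim.

List $\mathcal Q_\ell$ as $Q_0,\dots,Q_n$, where $n+1=m^\ell$. The points $(u,z)$ form a set whose diameter is bounded independently of $\ell$, since $|z_Q-z_{Q'}|\le H+1+8R^2$. The affine function
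$$\tfrac12\big(\Gamma(Q_{j-1},\cdot)+\Gamma(Q_j,\cdot)\big)$$
has bounded gradient. It is at least $\varepsilon^{2\ell}/2$ at the points with $k\ge j$, and at most $-\varepsilon^{2\ell}/2$ at the others.

Translate and rescale, by factors independent of $\ell$, so that the points lie in $[0,1]^d$ and the functions lie in $\mathcal G$. By Lemma 3.3(d), there is a constant $c>0$ such that
$$N\big(\mathcal F_d,\ c(\varepsilon^2/m)^\ell\big)\ge m^\ell\qquad\text{for all }\ell.$$
Since $N$ is nonincreasing in $\alpha$, the lemma follows. ∎

### F.3 Two scores

For $i=0,\dots,2999$, list the four flags
$$(u,v,z)=(0,1,3i),\quad(1,1,3i),\quad(1,0,3i+1),\quad(0,0,3i+2).$$
For $P$ preceding $P'$, put $\Delta z=z_{P'}-z_P$ and $\Delta u=u_{P'}-u_P$. The sequence is 1-ordered provided that $\Delta z+v\,\Delta u\ge1$ for both $v=v_P$ and $v=v_{P'}$. There are three cases.

- If $\Delta z\ge2$, the inequality holds because $|v\,\Delta u|\le1$.
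- If $\Delta z=1$, then $\Delta u\ge0$ except for the third and fourth flags of a group. For that pair, both values of $v$ are zero.
- If $\Delta z=0$, the flags are the first two of a group. Then $\Delta u=1$ and both values of $v$ are one.

Apply Lemma F.1 with $m=12000$, $R=1$, $H=9000$ and $\varepsilon=1/100$. Its condition reads $0.08+0.9002\le1$. The resulting exponent is
$$\kappa=\frac{\log12000}{\log(1.2\times10^8)}>0.504,$$
which proves (b).

### F.4 Many scores

Take orthonormal vectors $e_t$ indexed by the nonempty binary strings $t$ of length at most $q$. For $s\in\{0,1\}^q$, define
$$a_s=\sum_{l=1}^qe_{s_1\cdots s_l},\qquad c_s=\sum_{l=1}^q(-1)^{s_l}\,e_{s_1\cdots s_{l-1}(1-s_l)}.$$
Both have norm $\sqrt q$. Only the first position at which $s$ and $s'$ differ contributes to $c_s\cdot a_{s'}$. This inner product is therefore $1$, $0$ or $-1$ according as $s<s'$, $s=s'$ or $s>s'$ in lexicographic order.

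We use the Johnson–Lindenstrauss lemma in the following form. For $M\ge2$ unit vectors and $\delta\in(0,1)$, some linear map into dimension $O(\delta^{-2}\log M)$ changes all their inner products and squared norms by at most $\delta$.

Taking $\delta=1/(4q)$, we get a map $\Pi$ into dimension $O(q^3)$ that changes all inner products among the $a_s$ and $c_s$ by at most $1/4$. For the flags $P_s=(\Pi a_s,\,2\Pi c_s,\,0)$,
$$|\Gamma(P_s,P_{s'})-2\,c_s\cdot a_{s'}|\le1.$$
These $m=2^q$ flags are thus 1-ordered, and we may take $H=3$ and $R^2=5q$. Lemma F.1 applies with $\varepsilon=1/(50q)$ and gives
$$1-\kappa\le\frac{2\log(50q)}{q\log2}.$$

For large $d$, choose $q$ of order $d^{1/3}$ so that $\Pi$ maps into $\mathbb R^{d-1}$. This proves (c) for large $d$. Enlarging $C$ makes the claim trivial for the remaining $d\ge2$. ∎

## G Proof of Lemma 3.3

**(a)** By (1), $g_j(x_j)>\alpha/(p_j-b_j)$ and $-g_j(x_{j-1})>\alpha/(b_j-p_{j-1})$. Add these and use $1/u+1/v\ge4/(u+v)$. The second claim follows from $g_j(x_j)>\alpha/\Delta_j$ and $g_j(x_k)<0$.

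**(b)** Two values of a function in $\mathcal G$ differ by at most one. By (a), every $\Delta_j$ exceeds $4\alpha$. Hence $n<1/(4\alpha)$.

**(c)** Take a largest $\alpha$-chain. One of the intervals $[(i-1)/m,\,i/m]$ contains at least a $1/m$ fraction of the $p_k$. Keep those inputs and the cuts between them, and stretch the interval affinely onto $[0,1]$. Every product in (1) is multiplied by $m$.

**(d)** Take $p_k=k/n$ and $b_j=(j-\frac12)/n$. Every product in (1) is then at least $\gamma/(2n)$. ∎
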